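# Sharp Small-Noise Limits of Guaranteed Pose Filtering on SE(3) with Sampled Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the smallest steady-state errors that a causal pose filter on $\mathbb{SE}(3)$ can guarantee, in the limit of small attitude noise. The velocities are bounded and are measured continuously, with constant biases as their only errors. The pose is measured every $h$ seconds with bounded noise. Let $\omega$ bound the angular speed and let $L=\omega h<2\pi$. For $L\ge\pi$ the gyro bias is assumed to have a known bound below $\pi/h$, and for the position results the speed bound must not be too small relative to the noise. The optimal gain from noise to bias error is then $\omega G(L)$, where $G=1$ for $L\le\pi$ and

$$G(L)=\Big[\big(\sin^{2/3}\tfrac L4+\cos^{2/3}\tfrac L4\big)^{3/2}-1\Big]^{-1},\qquad \pi<L<2\pi .$$

The optimal gain from noise to pose error is the value $F(L)$ of a planar extremal problem. It is bracketed within a factor $\sqrt2$ for every $L$. It equals $1+cL+O(L^2)$ for small $L$, with $c=0.7872\ldots$, and it diverges with exponent $2/3$ and an explicit constant as $L\to2\pi$. A single set-membership filter attains all of these gains.

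## I. Introduction

The attitude and position of a vehicle are commonly estimated by fusing two kinds of sensors. Velocity sensors are fast but biased. Vision systems do not drift, but they are slower and noisy. When the estimate is used to certify a maneuver, an error bound valid for every admissible motion is needed.

Nonlinear complementary filters estimate attitude and gyro bias from almost every initial condition [4]. Global exponential convergence has been obtained on an ambient Euclidean space [5] and with hybrid observers on $\mathbb{SE}(3)$ [6]. Observers for intermittent measurements are developed in [7], [8]. These works prove the stability of particular designs. They do not identify the accuracy of the best possible design.

Hashim, Brown and McIsaac [1], [2] brought the prescribed performance method of [3] to pose filtering. Their theorem confines the error to a decreasing envelope whose final width $\xi^\infty$ is chosen by the user, despite unknown constant velocity biases. It assumes exact pose measurements at all times, and noise is considered only in simulation. The question is how small $\xi^\infty$ can be when the measurements are noisy and sampled. Since the biases are constant, one might expect a long record to reveal them, so that $\xi^\infty$ could be reduced to the noise level. This is the case for the position of a body with fixed, known attitude.

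This paper shows that rotation rules this out, and determines by how much. Under Assumptions 1 and 2 and the hypotheses of Theorem 1, and to first order in the attitude noise:

1. Noise of size $\epsilon$ leaves a worst-case bias error of exactly $\omega G(L)\epsilon$. Up to half a turn per sample, this is the same error as with continuous measurements.
2. The smallest pose error that can be guaranteed is $F(L)\epsilon$, and $F(L)\ge1+cL$. Every positive sampling period therefore widens the envelope.
3. Near a full turn per sample, both gains grow like $(2\pi-L)^{-2/3}$.

The proof assembles any finite family of indistinguishable motions into one curve of bounded curvature. It then applies a sharp inequality for such curves when only their equally spaced points are confined to a ball.

Several ingredients are known. Chebyshev centers are the standard optimal set-membership estimates [9], and sharp worst-case limits are available for scalar differentiation [10]. The geometric inequality combines Chakerian's integration by parts for curves lying entirely in a ball [11] with the projection used to prove Schur's comparison theorem. Both arguments, and the use of the cone over a curve, are surveyed in [12]. Curves of bounded curvature, including three-arc curves, describe constant errors in a rotating frame in quantum control [13]. To the author's knowledge, the sampled inequality and the resulting filtering limits are new.

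Section II collects preliminaries and Section III formulates the problem. Section IV treats the geometric problem. Section V gives the filter and the main theorem. Section VI evaluates the bounds, and Section VII concludes.

## II. Preliminaries of SE(3)

A pose $\boldsymbol T\in\mathbb{SE}(3)$ consists of an attitude $R\in\mathbb{SO}(3)$ and a position $P\in\mathbb R^3$. The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$, and $[v]_\times w=v\times w$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The normalized Euclidean distance of [1] is $\|R\|_I=\frac14\mathrm{Tr}\{\mathbf I_3-R\}$. If $R_1R_2^\top$ has rotation angle $\theta\in[0,\pi]$, then

$$\|R_1-R_2\|=2\sin\tfrac\theta2=2\|R_1R_2^\top\|_I^{1/2}.\tag{1}$$

Vectors are identified with pure quaternions. A solution of $\dot R=R[\Omega]_\times$ lifts to a unit quaternion with $\dot q=\frac12q\Omega$. For any lifts $q_1,q_2$, the quantity (1) is twice the distance from $q_1$ to the line $\mathbb Rq_2$.

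For finitely many points $z_i$ with probability weights $\mu_i$ and mean $\bar z$, let

$$\mathrm{Var}(z)=\sum_i\mu_i\|z_i-\bar z\|^2=\tfrac12\sum_{i,j}\mu_i\mu_j\|z_i-z_j\|^2 .$$

The *center* and *radius* of a bounded nonempty set are those of its smallest enclosing ball.

**Lemma 1.**

(i) The squared radius of a bounded nonempty set in $\mathbb R^N$ is the supremum of $\mathrm{Var}(z)$ over finite weighted families of its points.

(ii) Let $\dot q_i=\frac12q_i\Omega_i$ and $\|\Omega_i\|\le\omega$ for $i=1,2$, with $d=\Omega_1-\Omega_2$ constant. Then $q=q_1\bar q_2$ has a Lipschitz derivative, $\|\dot q\|=\|d\|/2$, and $\|\ddot q\|\le\omega\|\dot q\|$ almost everywhere.

**Proof.** See Appendix A. Part (i) is standard.

## III. Problem Formulation

### A. Pose Dynamics and Measurements

The kinematics and velocity measurements are those analyzed in [1]:

$$\dot R=R[\Omega]_\times,\qquad\dot P=RV,\qquad\Omega_m=\Omega+b_\Omega,\qquad V_m=V+b_V .\tag{2}$$

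The initial pose and the constant biases $b_\Omega,b_V$ are unknown. A reconstructed pose $(R_{y,k},P_{y,k})$ arrives at each time $t_k=kh$, $k\ge0$.

**Assumption 1.** The velocities are measurable, and

$$\|\Omega\|\le\omega,\quad\|V\|\le\nu,\quad\|b_\Omega\|\le B,$$
$$\|R_{y,k}-R(t_k)\|\le\epsilon_R,\quad\|P_{y,k}-P(t_k)\|\le\epsilon_P,$$

with known constants $\omega,\nu>0$, $B\in(0,\infty]$, $\epsilon_R\in[0,2)$ and $\epsilon_P\ge0$.

**Assumption 2.** $L:=\omega h<2\pi$ and $\min\{B,\omega\}h+4\arcsin(\epsilon_R/2)<\pi$.

The second condition prevents confusion between quaternions of opposite sign. For $L<\pi$ and small noise it holds with $B=\infty$, so that, as in [1], no bias bound is needed.

A *scenario* is a choice of motion, biases and measurements satisfying (2) and Assumption 1. A *filter* is any deterministic rule that maps the data received up to time $t$ to estimates $\hat R\in\mathbb{SO}(3)$ and $\hat P,\hat b_\Omega,\hat b_V\in\mathbb R^3$. It may jump and may have unlimited memory.

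### B. Prescribed Performance

Prescribed performance requires an error to remain, in every scenario, below

$$\xi(t)=(\xi^0-\xi^\infty)e^{-\ell t}+\xi^\infty .$$

Accordingly, define the attitude error floor

$$E_R=\inf_{\text{filters}}\ \limsup_{t\to\infty}\ \sup_{\text{scenarios}}\|\hat R(t)-R(t)\| .\tag{3}$$

Define $E_P$, $E_\Omega$ and $E_V$ in the same way from $\|\hat P-P\|$, $\|\hat b_\Omega-b_\Omega\|$ and $\|\hat b_V-b_V\|$.

**Remark 1.** No filter can guarantee an envelope for $\|\hat RR^\top\|_I$ with $\xi^\infty<E_R^2/4$, or for $\|\hat P-P\|$ with $\xi^\infty<E_P$. Any $\xi^\infty$ above the respective floor is feasible, at any rate $\ell>0$, when $\xi^0$ is large enough. Indeed, holding the last measurement keeps the error uniformly bounded until a nearly optimal filter has settled.

## IV. Sampled Curves of Bounded Curvature

Fix $L\in(0,2\pi)$ and $n\in\{1,2,\ldots,\infty\}$. Call $x:[-nL,L]\to\mathbb R^N$ an *$n$-admissible curve of speed $r\ge0$* if

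$$\dot x=ru,\qquad\|u\|=1,\qquad u\text{ is 1-Lipschitz},\qquad\|x(-kL)\|\le1\ \text{ for all integers }0\le k\le n .$$

For $n=\infty$ the domain is $(-\infty,L]$. Over all such curves, in all dimensions, put

$$G_n=\sup r,\qquad F_n=\sup\max_{0\le s\le L}\|x(s)\|,\qquad F=F_\infty .\tag{4}$$

**Lemma 2.** Let $x$ be admissible, $a=\langle x,u\rangle$ and $p=\|x-au\|$. There is a measurable $\kappa$ with $|\kappa|\le1$ such that, almost everywhere,

$$\dot a=r+\kappa p,\qquad\dot p=-\kappa a .\tag{5}$$

Moreover, some planar admissible curve has the same speed and the same norm as $x$ at all times. Hence planar curves suffice in (4).

**Proof.** See Appendix A.

**Proposition 1.** $G_\infty=G$, where

$$G=\begin{cases}1,&0<L\le\pi,\\[2pt]\big[(\sin^{2/3}\frac L4+\cos^{2/3}\frac L4)^{3/2}-1\big]^{-1},&\pi<L<2\pi .\end{cases}\tag{6}$$

For finite $n$, $\;G\le G_n\le G+1/(n\sin\frac L2)$.

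**Proof.** Define $\rho$ by

$$1+\rho=\min_{0<\beta\le L/2}\frac{2\sin(L/4+\beta/2)}{\sin\beta}=\min_{0<\beta\le L/2}\left(\frac{\sin(L/4)}{\sin(\beta/2)}+\frac{\cos(L/4)}{\cos(\beta/2)}\right).\tag{7}$$

The last function is convex on $(0,\pi)$. It is stationary where $\tan^3(\beta/2)=\tan(L/4)$, with value $(\sin^{2/3}\frac L4+\cos^{2/3}\frac L4)^{3/2}$. This point lies in $(0,L/2]$ exactly when $L\ge\pi$. Otherwise the minimum is $2$, attained at $\beta=L/2$. Thus $\rho=1/G\in(0,1]$. Let $\beta_*$ be the minimizer.

*Upper bound.* Let $n$ be finite. Shift time so that the constrained points are $x_k=x(kL)$, $0\le k\le n$. Put

$$m_k=u\big((k+\tfrac12)L\big),\qquad S=\sum_{k=0}^{n-1}\int_{kL}^{(k+1)L}\langle u(s),m_k\rangle\,ds .$$

Summation by parts gives

$$rS=\sum_{k=0}^{n-1}\langle x_{k+1}-x_k,m_k\rangle\le2+\sum_{k=1}^{n-1}\|m_k-m_{k-1}\| .\tag{8}$$

Consider either half of a sampling interval. Let $\beta\in[0,L/2]$ be the angle between the tangents at its two ends. At parameter distance $s$ from the midpoint of the interval, the angle between $u$ and $m_k$ is at most

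$$\vartheta_\beta(s)=\min\{s,\ \beta+L/2-s\}<\pi .$$

The contribution of this half to $S$ is therefore at least

$$g(\beta):=\int_0^{L/2}\cos\vartheta_\beta(s)\,ds=2\sin(\tfrac L4+\tfrac\beta2)-\sin\beta\ \ge\ \sin\tfrac L2 .\tag{9}$$

In particular $S\ge2n\sin(L/2)>0$.

At an interior sample $kL$, let $\beta,\beta'$ be the angles from $u(kL)$ to $m_{k-1},m_k$, and put $\sigma=(\beta+\beta')/2$. The spherical triangle inequalities through $u(kL)$ and through $-u(kL)$ bound the angle between $m_{k-1}$ and $m_k$ by $\min\{2\sigma,2\pi-2\sigma\}$. Hence $\|m_k-m_{k-1}\|\le2\sin\sigma$. With $z=\cos((\beta-\beta')/4)\in[0,1]$, definition (7) yields

$$\begin{aligned}g(\beta)+g(\beta')&=4z\sin(\tfrac L4+\tfrac\sigma2)-2(2z^2-1)\sin\sigma\\&\ge2\sin\sigma\,\big[(1+\rho)z-2z^2+1\big]\\&=2\sin\sigma\,\big[\rho+(1-z)(1+2z-\rho)\big]\ \ge\ \rho\|m_k-m_{k-1}\| .\end{aligned}$$

Each half interval is used at most once, so the last sum in (8) is at most $S/\rho$. Dividing (8) by $S$ gives $r\le G+1/(n\sin\frac L2)$.

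*Extremal curve.* Identify the plane with $\mathbb C$. Extend $\vartheta_{\beta_*}$ to an odd function $\vartheta$ on $[-L/2,L/2]$, and then to $\mathbb R$ by $\vartheta(s+L)=\vartheta(s)+2\beta_*$. The extension is 1-Lipschitz. Take

$$r=G,\qquad u(s)=e^{i\vartheta(s-L/2)},\qquad x(0)=-iu(0).$$

Then $u(kL)=e^{i(2k-1)\beta_*}$. Since $g(\beta_*)=\rho\sin\beta_*$,

$$x((k+1)L)-x(kL)=2\sin\beta_*\,e^{2ik\beta_*}=-i\big[u((k+1)L)-u(kL)\big].$$

Thus $x(kL)=-iu(kL)$ for all $k\in\mathbb Z$, and the curve is $\infty$-admissible. Since $G_\infty\le G_n$ for every $n$, the proposition follows. ∎

For $L\le\pi$ the extremal curve is the unit circle. For $L>\pi$ it leaves the unit disc along three circular arcs and returns in time for the next sample.

**Proposition 2.** $F_n\downarrow F$ as $n\to\infty$. Let

$$c=\max_{0\le p\le1}\tfrac14(3+p)\sqrt{1-p^2}=0.7872\ldots,$$

where the maximum is attained at $p_*=(\sqrt{17}-3)/4$. Then

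$$\max\big\{1+cL,\ \sqrt{1+L^2G^2}\big\}\le F\le1+LG ,\tag{10}$$

and

$$F=1+cL+O(L^2)\quad(L\to0),\qquad F\sim2\pi G\sim\frac{4\pi}3\Big(\frac4{2\pi-L}\Big)^{2/3}\quad(L\to2\pi).\tag{11}$$

**Proof.** The sequence $F_n$ is nonincreasing and bounded below by $F$. Planar admissible curves have uniformly bounded speeds, 1-Lipschitz tangents and $\|x(0)\|\le1$. By the Arzelà–Ascoli theorem, nearly extremal $n$-admissible curves have a subsequence converging locally in $C^1$ to an $\infty$-admissible curve. Hence $F_n\to F$.

The upper bound in (10) follows from $r\le G$. The extremal curve of Proposition 1 has $\|x(0)\|=1$ and $u(0)\perp x(0)$. Continuing it along its tangent after $s=0$ gives $F\ge\sqrt{1+L^2G^2}$.

For the other lower bound take $r=(3+p_*)/4$. In the distant past, follow the circle of radius $r$ centered at $1-r\in\mathbb C$, which lies in the unit disc. At the point $1-2r$, switch to the externally tangent circle of radius $r$ centered at $1-3r$. Let $s=0$ be the first subsequent time at which $\|x\|=1$, and continue straight. The cosine rule at that time gives $(3r-1)^2=1+r^2+2rp$, so $p(0)=4r-3=p_*$ and $ra(0)=c$. Therefore $\|x(L)\|\ge\langle x(L),x(0)\rangle=1+cL$.

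The second relation in (11) follows from (10) and $1/G\sim\frac32((2\pi-L)/4)^{2/3}$.

For the first relation, let $L\le\pi$ and let $x$ be $\infty$-admissible with $r>0$. Then $r\le1$, and linear interpolation between samples gives $\|x(s)\|\le\varrho:=1+L^2/8$ for $s\le0$. As in the study of curvature-constrained reachability [14], consider the distances from the origin to the two turning centers, $D_\pm=(a^2+(p\pm r)^2)^{1/2}$. By (5),

$$\tfrac d{ds}\|x\|^2=2ra,\qquad\tfrac d{ds}D_\pm^2=2ra(1\mp\kappa),\qquad\dot a\ge r-p .\tag{12}$$

If $a$ has constant sign on a left half-line, it is integrable and Lipschitz there. Then $a\to0$ and $p$ converges as $s\to-\infty$. The limit of $p$ is at least $r$, by the last inequality in (12). In this case $-\infty$ is regarded as a zero of $a$.

Every zero $s_1\le0$ of $a$ satisfies

$$p(s_1)\ge2r-\varrho .\tag{13}$$

This is clear if $p(s_1)\ge r$. Otherwise $s_1$ is finite and $a$ is strictly increasing near $s_1$. So $a<0$ on a maximal interval $(s_2,s_1)$, and $p(s_2)\ge r$ by (12). Since $D_-$ does not increase on this interval,

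$$r-p(s_1)=D_-(s_1)\le D_-(s_2)=p(s_2)-r\le\varrho-r ,$$

which is (13).

Suppose $a(0)>0$, and let $s_1$ be the last zero of $a$ before $0$. By (12) and (13), $D_+(0)\ge D_+(s_1)\ge3r-\varrho$. Also $D_+(0)^2\le1+r^2+2rp(0)$. These inequalities give $p(0)\ge4r-3\varrho$ when $3r\ge\varrho$, and this conclusion is trivial when $3r<\varrho$. Consequently

$$ra(0)\le\tfrac14\big(3\varrho+p(0)\big)\sqrt{1-p(0)^2}\le c\varrho .$$

The bound $ra(0)\le c\varrho$ also holds if $a(0)\le0$. On $[0,L]$ the second derivative of $\|x\|^2$ is at most $2(2+L)$. Hence $F^2\le1+2c\varrho L+(2+L)L^2$, which together with (10) proves (11). ∎

## V. Optimal Pose Filter on SE(3) and Its Performance Limits

Call a scenario *consistent at time $t$* if it produces the data received up to $t$. Fix a quaternion lift of $R_{y,0}$. Lift each consistent attitude continuously, starting from the lift nearest to the fixed one. Consider the following filter:

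- $\hat P$, $\hat b_\Omega$ and $\hat b_V$ are the centers of the sets of consistent values of $P(t)$, $b_\Omega$ and $b_V$. These sets are bounded for $t>0$. The bias estimates at $t=0$ are arbitrary.
- $\hat R$ is the rotation obtained by normalizing the center, in $\mathbb R^4$, of the set of consistent values of $q(t)$. If that center is zero, $\hat R=\mathbf I_3$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $F$ and $G$ be given by (4) and (6).

(i) $E_R\le F\epsilon_R$ and $E_\Omega\le\omega G\epsilon_R$. If $B\ge\omega G\epsilon_R$ and $\zeta:=6(1+L)^4G^4\epsilon_R^2\le1$, then also

$$E_R\ge\frac{F\epsilon_R}{\sqrt{1+\zeta}},\qquad E_\Omega\ge\frac{\omega G\epsilon_R}{\sqrt{1+\zeta}} .$$

(ii) If $\nu\ge\omega G\epsilon_P$, then

$$E_P\ge F\epsilon_P,\qquad E_V\ge\omega G\epsilon_P .$$

Both are equalities when $\epsilon_R=0$, and in the limit $\epsilon_R\to0$ with the other parameters fixed.

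The filter above achieves all the upper bounds simultaneously, from every initial pose.

**Proof.** *Step 1: scaling.* Let $t\in[t_k,t_{k+1})$ and $1\le n\le k$. Suppose a curve $X$ on $[t_{k-n},t]$ has constant speed and a Lipschitz derivative, with $\|\ddot X\|\le\omega\|\dot X\|$, and that $\|X\|\le\epsilon$ at the sampling times. Then

$$\|\dot X\|\le\omega G_n\epsilon,\qquad\|X(t)\|\le F_n\epsilon .\tag{14}$$

Indeed, $X(t_k+s/\omega)/\epsilon$, continued along its tangent up to $s=L$, is $n$-admissible. The case $\epsilon=0$ follows by a limit.

*Step 2: attitude upper bounds.* Let $\phi=\arcsin(\epsilon_R/2)$. At each sampling time, every consistent quaternion lies in one of two antipodal caps of angular radius $\phi$. These caps are $\pi-2\phi$ apart.

All consistent quaternions lie in the same cap. At $t_0$ this holds by construction. For two consistent scenarios, $\Omega_1-\Omega_2=b_{\Omega,2}-b_{\Omega,1}$ is constant, with norm at most $2\min\{B,\omega\}$. By Lemma 1(ii), quaternions in the same cap at one sample are at most $2\phi+\min\{B,\omega\}h<\pi-2\phi$ apart at the next. This completes the induction.

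Each cap lies in a Euclidean ball of radius $\sin\phi=\epsilon_R/2$. Take any finite weighted family of consistent scenarios and form the single curve

$$X=\Big(\sqrt{2\mu_i\mu_j}\,(q_i\bar q_j-1)\Big)_{i,j}.$$

By Lemma 1(ii),

$$\|X\|^2=4\,\mathrm{Var}(q),\qquad\|\dot X\|^2=\mathrm{Var}(b_\Omega),\qquad\|\ddot X\|\le\omega\|\dot X\| ,$$

and $\|X\|\le\epsilon_R$ at the samples. By (14) and Lemma 1(i), the consistent biases have radius at most $\omega G_n\epsilon_R$, and the consistent quaternions have radius at most $F_n\epsilon_R/2$. The line representing $\hat R$ passes through the center of the latter set. The description of (1) as a distance to a line therefore gives

$$\|\hat R-R\|\le F_n\epsilon_R,\qquad\|\hat b_\Omega-b_\Omega\|\le\omega G_n\epsilon_R\qquad(t\ge nh).\tag{15}$$

Letting $n\to\infty$ proves the upper bounds in (i).

*Step 3: position upper bounds.* Let $k\ge n+1$, and again take a finite weighted family of consistent scenarios. By (15), $\|R_i-R_1\|\le2F_1\epsilon_R$ on $[h,t]$. Put

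$$\eta=2\nu hF_1\epsilon_R,\qquad P_i^*(\tau)=P_i(t_k)+\int_{t_k}^\tau R_1V_i .$$

Then $\|P_i^*-P_i\|\le n\eta$ on $[t_{k-n},t]$, and $\|P_i^*(t)-P_i(t)\|\le\eta$.

The curve $X=(\sqrt{\mu_i}(P_i^*-\bar P^*))_i$ has components satisfying $\dot X_i=\sqrt{\mu_i}R_1(\bar b_V-b_{V,i})$. Thus $\|\dot X\|^2=\mathrm{Var}(b_V)$ and $\|\ddot X\|\le\omega\|\dot X\|$, while $\|X\|\le\epsilon_P+n\eta$ at the samples. From (14) and Lemma 1(i),

$$\|\hat P-P\|\le F_n(\epsilon_P+n\eta)+\eta,\qquad\|\hat b_V-b_V\|\le\omega G_n(\epsilon_P+n\eta)\tag{16}$$

for $t\ge(n+1)h$. Set $\epsilon_R=0$ or let $\epsilon_R\to0$, and then let $n\to\infty$. This gives the upper bounds in (ii).

*Step 4: position lower bounds.* Fix a planar $\infty$-admissible curve $x$ of speed $r\le G$, a number $s_*\in[0,L)$ and an index $k\ge1$. Put $s=\omega(t-t_k)$ and $t_*=t_k+s_*/\omega$. Two scenarios will be specified on $[0,t_*]$ and continued in any admissible way afterwards.

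Place $x$ in the plane of $\mathbf e_1,\mathbf e_2$. In both scenarios let $R(t)$ be the rotation about $\mathbf e_3$ with $R\mathbf e_1=u(s)$, so that $\|\Omega\|\le\omega$. Let $b_\Omega=0$ and let the attitude measurements be exact. Take

$$P_\pm=\pm\epsilon_Px(s),\qquad V_\pm=\pm\omega r\epsilon_P\mathbf e_1,\qquad b_{V,\pm}=-V_\pm .$$

Both scenarios are admissible with the same data, $V_m=0$ and $P_{y,j}=0$. At time $t_*$, every filter therefore has worst-case position error at least $\epsilon_P\|x(s_*)\|$ and worst-case bias error at least $\omega r\epsilon_P$. Since $k$ is arbitrary, taking suprema over $x$ and $s_*$ proves the lower bounds in (ii).

*Step 5: attitude lower bounds.* Assume $\epsilon_R>0$ and keep $x,s_*,k$ as in Step 4. Rescale time so that $\omega=1$. A linearization would accumulate error as $k\to\infty$, so the curve is transferred to $\mathbb{SO}(3)$ by an exact construction.

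Put $M=(1+L)G$. Then $r$, $p$ and $\|x\|$ are at most $M$, and $\zeta=6M^4\epsilon_R^2$. Define

$$\lambda=\frac{\epsilon_R}{\sqrt{1+\zeta}},\qquad y=\|x\|^2+\zeta\le2M^2,\qquad Z=p^2+\zeta-\tfrac14\lambda^2y^2 .$$

Here $\lambda M<1$ and $0<\zeta-M^4\lambda^2\le Z\le2M^2$. Set

$$\gamma=\big(\lambda\sqrt Z,\ \lambda a,\ 1-\tfrac12\lambda^2y\big),\qquad v=\lambda r,\qquad w=-\frac{\kappa p+\lambda^2ry/2}{\sqrt Z}.$$

Since $\|x\|^2=a^2+p^2$, the vector $\gamma$ has unit length. Its first and third components are positive. By (5),

$$\dot\gamma_3=-v\gamma_2,\qquad\dot\gamma_2=v\gamma_3-w\gamma_1 .$$

Differentiating $\|\gamma\|^2=1$ then gives $\dot\gamma_1=w\gamma_2$. That is, $\dot\gamma=\gamma\times\Omega_+$, where $\Omega_\pm=w\mathbf e_3\pm v\mathbf e_1$.

These angular velocities satisfy $v^2+w^2\le1$, because

$$w^2Z\le\big(p+\tfrac12\lambda^2ry\big)^2\le p^2+3M^4\lambda^2\le p^2+\zeta-3M^4\lambda^2\le(1-v^2)Z .$$

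Let $\dot R_+=R_+[\Omega_+]_\times$ with $R_+^\top\mathbf e_3=\gamma$ initially, and hence at all times. With $J=\mathrm{diag}(-1,-1,1)$, the attitude $R_-=JR_+J$ has angular velocity $\Omega_-$. The biases $b_{\Omega,\pm}=\mp v\mathbf e_1$ are admissible by the hypothesis on $B$, and both give $\Omega_m=w\mathbf e_3$. Set all translational quantities to zero.

The matrix $R_-^\top R_+=J(R_+^\top JR_+)$ is the product of the half turns about $\mathbf e_3$ and $\gamma$. Its rotation angle is $2\psi$, where $\cos\psi=\gamma_3$ and $\psi<\pi/2$. By (1), the geodesic midpoint of $R_+$ and $R_-$ is at distance

$$2\sin(\psi/2)=\lambda\sqrt y$$

from each of them. At the sampling times $y\le1+\zeta$, so this midpoint is an admissible measurement in both scenarios.

At time $t_*$, any $\hat R$ differs from one of $R_\pm$ by an angle of at least $\psi$. The worst-case attitude error is thus at least $\lambda\|x(s_*)\|$. In the original time units, the worst-case bias error is at least $\omega\lambda r$. Since $k$ is arbitrary, taking suprema completes the proof. ∎

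**Remark 2.** For $L\le\pi$, the bias bounds come from the unit circle. The corresponding scenarios have constant velocities and admit common measurements at all times. These lower bounds therefore hold even with continuous noisy pose measurements, and in particular they apply to the filters of [1], [2].

**Remark 3.** The position error in [1] is $\tilde P=\hat P-\hat RR^\top P$. The two scenarios of Step 4 share their attitude, so $\|\tilde P_+-\tilde P_-\|=\|P_+-P_-\|$. The lower bound $F\epsilon_P$ thus holds for $\|\tilde P\|$ as well.

**Remark 4.** For two samples, (8) and (9) give $G_1\le1/\sin(L/2)$, with equality for a circular arc whose chord is a diameter of the unit disc. This diverges like $(2\pi-L)^{-1}$. An unlimited record lowers the exponent from $1$ to $2/3$, and no further.

## VI. Numerical Illustration

The table evaluates (6) and (10), with the bounds on $F$ rounded outward.

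| $L=\omega h$ | $G$ | Lower bound on $F$ | Upper bound on $F$ |
|---|---|---|---|
| $0.1$ | 1 | 1.07 | 1.10 |
| $0.5$ | 1 | 1.39 | 1.50 |
| $\pi/2$ | 1 | 2.23 | 2.58 |
| $\pi$ | 1 | 3.47 | 4.15 |
| $3\pi/2$ | 1.262 | 6.02 | 6.95 |
| $7\pi/4$ | 1.913 | 10.56 | 11.52 |

For example, take $\omega=5$ rad/s, $B=\infty$ and $\epsilon_R=0.02$, which is about $1.15^\circ$. With a 10 Hz camera, Theorem 1 gives

$$0.099\le E_\Omega\le0.1\ \text{rad/s},\qquad0.027\le E_R\le0.03 .$$

No faster camera brings $E_\Omega$ below $0.099$ rad/s. A 2 Hz camera still gives $E_\Omega\le0.1$ rad/s, but it raises $E_R$ above $0.05$.

## VII. Conclusion

Under Assumptions 1 and 2 and the hypotheses of Theorem 1, the best small-noise gains of a pose filter on $\mathbb{SE}(3)$ are $F(L)$ for the pose and $\omega G(L)$ for the biases. They fix the smallest final width of a prescribed performance envelope with sampled, noisy pose measurements. The gain $G$ has been found in closed form. The gain $F$ has been reduced exactly to a planar problem, bracketed for every $L$, and determined asymptotically at both ends of its range. No closed form for intermediate $L$ is claimed.

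The limits concern worst-case noise on the reconstructed pose and motions with no bound on angular acceleration. The set-membership filter shows that they are attainable, and its computational cost has not been addressed.

## Appendix A

**Proof of Lemma 1.** (i) The variance is at most the mean squared distance to the center, and hence at most the squared radius. Conversely, the center lies in the convex hull of those points of the closure of the set that are on the boundary sphere. Otherwise, a small shift along a separating direction would give a smaller enclosing ball. A convex combination representing the center has variance equal to the squared radius. Approximating its points by points of the set proves (i).

(ii) Differentiation gives $\dot q=\frac12q_1d\,\bar q_2$ and

$$\ddot q=\tfrac14q_1(\Omega_1d-d\,\Omega_2)\bar q_2=\tfrac14q_1\big(-\|d\|^2+(\Omega_1+\Omega_2)\times d\big)\bar q_2 .$$

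By the parallelogram law,

$$\|\ddot q\|^2\le\tfrac1{16}\|d\|^2\big(\|\Omega_1-\Omega_2\|^2+\|\Omega_1+\Omega_2\|^2\big)\le\tfrac14\omega^2\|d\|^2 .\qquad∎$$

**Proof of Lemma 2.** The functions $a$ and $p$ are locally Lipschitz. Since $\dot u\perp u$ and $\|\dot u\|\le1$, one has $|\langle x,\dot u\rangle|\le p$. Put $\kappa=\langle x,\dot u\rangle/p$ where $p>0$, and $\kappa=0$ elsewhere. Then $\dot a=r+\kappa p$.

Differentiating $p^2=\|x\|^2-a^2$ gives $\dot p=-\kappa a$ where $p>0$. Both sides vanish almost everywhere on $\{p=0\}$, which proves (5).

Finally, let $\dot\theta=\kappa$ and $z=e^{i\theta}(a+ip)$. Then $|z|=\|x\|$, and (5) gives $\dot z=re^{i\theta}$. So $z$ is the required planar curve. ∎
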